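# Exact Limitations of Continuous-Time Control and Filtering for Linear Time-Varying Plants, with an Extension to Bilinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan, Li and Hovakimyan showed that the capacity of a loop closed over a white Gaussian channel must cover an information rate and a divergence rate. We determine these costs for every bounded, uniformly stabilizable linear time-varying plant and every initial law with a finite second moment, without assuming an exponential dichotomy. The answer involves an entropy rate $\mathcal H$ of the free response and a windowed expansion rate $\mathcal B$. Every mean-square stabilizing controller has information rate at least $\mathcal H$, has divergence rate at least $\mathcal B-\mathcal H$, and needs capacity at least $\mathcal B$. The first bound is an equality for all controllers of finite incremental gain. Linear feedback approaches the third bound, and also the second when the limit defining $\mathcal H$ exists. In filtering with a Lipschitz sensor from which the state can be tracked, the information rate equals $\mathcal H$ without process noise and tends to $\mathcal B$ as the noise vanishes. These numbers can differ. For bilinear plants with a Lie rank condition and nonexplosive Lipschitz stabilizing feedback, the information rate of an exact-dimensional initial law is an explicit function of its dimension and the Lyapunov exponents.

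## 1 Introduction

A fundamental limitation identifies a cost that no controller or filter can avoid. It is most useful when it is exact, because it then separates what is impossible from what has only not yet been designed. Several exact limitations are known for linear time-invariant (LTI) plants, and they all reduce to the sum of the unstable poles. This paper shows that for linear time-varying (LTV) plants and general initial laws, that one number splits into two.

The subject begins with the sensitivity integral of Bode (1945), extended to unstable plants by Freudenberg and Looze (1985). The sum of unstable poles also gives the least filtering error under vanishing process noise (Braslavsky et al., 1999) and the least signal-to-noise ratio needed for stabilization (Braslavsky et al., 2007). Martins and Dahleh (2008) and Li and Hovakimyan (2013) obtained it as a lower bound on the information rate of the initial state. For discrete-time LTI loops, Derpich et al. (2015) gave conditions for equality, and bounds when the randomness is confined to a subspace. Li et al. (2026) proved a directed-information lower bound for discrete-time LTI plants with nonlinear sensors and initial states of finite differential entropy. Beyond the LTI case, Iglesias (2002) defined a Bode integral under an exponential dichotomy. Lyapunov exponents enter the limitations of Yu and Mehta (2010), Diwadkar and Vaidya (2014), and Vicinansa and Liberzon (2019).

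The closest work is that of Wan et al. (2022), who model the loop as a Gaussian channel with input $u$, noise $w$, output $e$, initial state $x_0$ and command $c$. Their Theorem 3.4 states that
$$\mathcal C_f\ \ge\ \bar I(e;x_0,c)+\bar D(\mu_e\|\mu_w)\ \ge\ \bar I(e;x_0)+\bar D(\mu_e\|\mu_w).\tag{1}$$
They evaluate $\bar I(e;x_0)$ for LTI plants with linear controllers. For LTV plants they assume a dichotomy, and their formula contains a Riccati solution. For nonlinear controllers they give a lower bound, and for nonlinear plants a representation through the optimal filter. They do not bound the divergence term from below.

We ask for the exact values of the terms in (1), and for the least capacity that permits stabilization. Our contributions are the following.

**(C1)** For linear and bilinear plants and any initial law with a finite second moment, $\bar I(e;x_0)$ equals an entropy rate $\mathcal H$ under every stabilizing controller that has finite incremental gain, or is approximable by such maps (Theorem 3.1). For controllable LTI plants this includes discontinuous state feedback with uniformly integrable power (Proposition 3.3).

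**(C2)** Our main result, Theorem 3.4, is a sharp form of (1) for bounded, uniformly stabilizable LTV plants. Every stabilizing controller satisfies
$$\bar I(e;x_0)\ge\mathcal H,\qquad \bar D(\mu_e\|\mu_w)\ge\mathcal B-\mathcal H,\qquad \mathcal C_f\ge\mathcal B .$$
One family of linear controllers approaches all three bounds, where the second requires that the limit defining $\mathcal H$ exist. For trackable filtering systems with Lipschitz sensors, the same gap $\mathcal B-\mathcal H$ is the jump of the information rate at zero process noise (Section 4).

**(C3)** For time-invariant bilinear plants with a Lie rank condition and nonexplosive Lipschitz stabilizing feedback, we evaluate $\bar I(e;x_0)$ for every exact-dimensional initial law (Theorem 3.6).

Several ideas come from elsewhere. Bounding information by the prior mass of small neighborhoods follows Haussler and Opper (1997). The link between dimension and Gaussian channels at high signal-to-noise ratio appears in Guionnet and Shlyakhtenko (2007). Windowed growth rates are modeled on central exponents (Bylov et al., 1966) and restoration entropy (Matveev and Pogromsky, 2019). The dimension estimate adapts the singular value method of Falconer (1988) and Jordan et al. (2007).

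Section 2 sets up the models and defines $\mathcal H$ and $\mathcal B$. Sections 3 and 4 treat control and filtering, and Section 5 concludes. The appendices contain a scalar example and two deferred proofs.

*Notations:* Logarithms are natural, $\lambda^+=\max\{\lambda,0\}$, and $\lfloor\cdot\rfloor$ acts componentwise. The path of $x$ on $[0,t]$ is $x_0^t$, and $\|x\|_t^2=\int_0^t|x_s|^2ds$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$. A bar denotes an upper rate, for example $\bar I(e;x_0)=\limsup_t I(e_0^t;x_0)/t$. Constants $C$ do not depend on time and may change between lines. UES means uniformly exponentially stable.

## 2 Preliminaries and Problem Formulation

### 2.1 Information Theory

We write $H$, $h$, $I$ and $D$ for Shannon entropy, differential entropy, mutual information and divergence. We use the chain rule, data processing, the Gaussian maximum entropy bound, and the Donsker–Varadhan inequality
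$$D(P\|Q)\ge \mathbb E_P[f]-\log\mathbb E_Q[\exp f].\tag{2}$$
If $Z$ takes values in $\mathbb Z^n$ and $U$ is independent and uniform on $[0,1)^n$, then $H(Z)=h(Z+U)$.

### 2.2 Continuous-Time Control Systems

The plant and the control channel are the Itô equations
$$dx_t=A(t)x_t\,dt+B(t)\,de_t+\sum_{j=1}^mN_j(t)x_t\,de_t^{(j)},\qquad de_t=u_t\,dt+dw_t,\tag{3}$$
with $x_t\in\mathbb R^n$, $e_t\in\mathbb R^m$ and a causal controller $u_t=g(t,x_0^t,e_0^t,c_0^t)$. The matrices $A,B,N_j$ are bounded and measurable. The plant is *linear* if all $N_j$ vanish. The initial state $x_0$, the command $c$ and the standard Brownian motion $w$ are independent. The law $\mu$ of $x_0$ has a finite second moment and is otherwise arbitrary.

A controller is *stabilizing* if the following two conditions hold.

**(A1)** The loop has a solution on a filtered space in which $w$ is a Brownian motion and $(x_0,c)$ is measurable at time zero, and $\mathbb E\|u\|_t^2<\infty$ for all $t$.

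**(A2)** $\sup_t\mathbb E|x_t|^2<\infty$.

The solution has the form $x_t=\Phi_tx_0+\xi_t$, where the fundamental matrix $\Phi$ and the zero-state response $\xi$ are causal functionals of $e$. Put $\Phi(t,s)=\Phi_t\Phi_s^{-1}$. For a linear plant, $\Phi$ is deterministic.

We use Girsanov's theorem in the following form (Liptser and Shiryaev, 2001, Chapter 7).

**Lemma 2.1.** *Under (A1), the law $P$ of $(x_0,c,e_0^t)$ is absolutely continuous with respect to $R=\mu\times\mu_c\times\mu_w$, where $\mu_w$ is Wiener measure. Its density is $L=\exp(\int_0^tu^\top de-\frac12\|u\|_t^2)$, $P$-almost surely. Consequently*
$$\tfrac12\mathbb E\|u\|_t^2=D(P\|R)=I(e_0^t;x_0,c)+D(\mu_e\|\mu_w).\tag{4}$$

Under a power constraint $\mathbb E|u_s|^2\le\rho(s)$, the feedback capacity is half the time average of $\rho$ (Ihara, 1993, Theorem 6.4.1). The capacity needed by a given controller is therefore
$$\mathcal C_f=\limsup_t\mathbb E\|u\|_t^2/(2t).$$

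**Definition 2.2** (Tame Controller). A causal map $\tilde g$ with locally square-integrable outputs has *incremental gain* $\gamma$ if
$$\|\tilde g(\cdot,x,e,c)-\tilde g(\cdot,x',e,c)\|_t\le\gamma\|x-x'\|_t$$
for all $t$ and all paths. Let $\tilde u$ be its output along the actual closed loop. The controller $g$ is *tame* if for every $\eta>0$ some $\tilde g$ of finite incremental gain satisfies $\limsup_t\mathbb E\|u-\tilde u\|_t^2/t\le\eta$.

Bounded linear gains, Lipschitz static laws and incrementally $\mathcal L^2$-stable compensators are tame, with $\tilde g=g$.

Some results for linear plants also use uniform stabilizability.

**(A3)** There is a bounded $K(t)$ such that $A+BK$ is UES.

### 2.3 Continuous-Time Filtering Systems

The filtering model is
$$dx_t=A(t)x_t\,dt+\sqrt\varepsilon\,B(t)\,dw_t,\qquad dy_t=z(t,x_t)\,dt+dv_t,\tag{5}$$
where $x_0\sim\mu$ and the standard Brownian motions $w,v$ are independent. The sensor $z(t,\cdot)$ is $\gamma$-Lipschitz for every $t$, and $z(\cdot,0)$ is locally square-integrable. With $z_s=z(s,x_s)$ and $\hat z_s=\mathbb E[z_s|y_0^s]$, the theorem of Duncan (1970) gives
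$$I(y_0^t;x_0,w)=\tfrac12\mathbb E\|z-\hat z\|_t^2 .\tag{6}$$

The system is *trackable at level $\varepsilon$* if some causal functional $\check x$ of $y$ satisfies $\sup_t\mathbb E|x_t-\check x_t|^2<\infty$. For a linear sensor, this holds at every level if a bounded observer gain makes the error dynamics UES.

### 2.4 Two Instability Rates

For a positive definite matrix $W$, put
$$\mathcal E(a,W)=\{b:(b-a)^\top W(b-a)\le1\},\qquad \imath(a,W)=-\log\mu(\mathcal E(a,W)).$$

**Definition 2.3** (Free-Response Entropy). Let
$$W_t=I_n+\int_0^t\Phi_s^\top\Phi_s\,ds,\qquad H_t=\mathbb E\,\imath(x_0,W_t),\qquad\mathcal H=\limsup_tH_t/t .$$

The quantity $H_t$ is nondecreasing in $t$. For a linear plant it depends only on $A$ and $\mu$.

**Definition 2.4** (Windowed Expansion Rate). For a linear plant, let
$$\psi(s,t)=\tfrac12\log\det\big(I_n+\Phi(t,s)^\top\Phi(t,s)\big),\qquad S_t(T)=\sum_{k=0}^{\lfloor t/T\rfloor-1}\psi(kT,(k+1)T),$$
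and put $\mathcal B_T=\limsup_tS_t(T)/t$ and $\mathcal B=\inf_{T>0}\mathcal B_T$.

Thus $\mathcal H$ measures the expansion of the uncertainty present at time zero, while $\mathcal B$ restarts the measurement in every window. The next two lemmas are proved in Appendices B and C.

**Lemma 2.5.**

*(a) If $W\ge I_n$ is deterministic and $Z=\lfloor(nW)^{1/2}x_0\rfloor$, then $0\le H(Z)-\mathbb E\,\imath(x_0,W)\le n\log(2\sqrt n+3)$.*

*(b) If the plant is linear and $\mu$ has a density, then $H_t=\frac12\log\det W_t+o(t)$.*

*(c) There is $\chi\in\mathcal L^2(\mu)$ such that $\imath(a,W)\le\chi(a)+\frac{n+1}2\log(4\|W\|)$ for all $W\ge I_n$.*

We say that $\mu$ *has dimension $d$* if $\log\mu(\mathrm{ball}(a,\rho))/\log\rho\to d$ as $\rho\to0$, for $\mu$-almost every $a$.

We call a path $\Phi$ *regular with exponents* $\lambda_1\ge\dots\ge\lambda_n$ if:

- $t^{-1}\log\sigma_i(\Phi_t)\to\lambda_i$ for each $i$;
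- for each $i$, some subspace $V_i$ of dimension $n-i+1$ satisfies $\limsup_t t^{-1}\log\|\Phi_t|_{V_i}\|\le\lambda_i$;
- $\sup_{s\in[t-1,t]}\log^+\|\Phi(t,s)\|=o(t)$.

For an LTI plant this holds with $\lambda_i$ the real parts of the poles. For $0\le d\le n$, define
$$\Lambda(d)=\sum_{i=1}^n\lambda_i^+\min\{1,(d-i+1)^+\}.\tag{7}$$
This equals $\lambda_1^++\dots+\lambda_d^+$ at integers $d$ and is linear in between.

**Lemma 2.6.**

*(a) If $\Phi$ is regular, then $(2t)^{-1}\log\sigma_i(W_t)\to\lambda_i^+$.*

*(b) Let $\mu$ have dimension $d$, and let $\tilde W_k$ be deterministic positive definite matrices with $(2k)^{-1}\log\sigma_i(\tilde W_k)\to\lambda_i^+$. Then $\limsup_k\imath(a,\tilde W_k)/k\le\Lambda(d)$ for $\mu$-almost every $a$. Moreover, for $(\mu\times\mathrm{Leb})$-almost every $(a,F)\in\mathbb R^n\times\mathbb R^{n\times n}$,*
$$\imath(a,rF^\top\tilde W_kF)/k\to\Lambda(d)\quad\text{for all }r>0 .$$

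For a linear plant, the reachability Gramian is
$$G(s,t)=\int_s^t\Phi(t,\tau)B(\tau)B(\tau)^\top\Phi(t,\tau)^\top d\tau .$$
When $T$ is fixed, $\Phi_{[k]}$, $G_{[k]}$ and $\psi_{[k]}$ denote the transition matrix, the Gramian and $\psi$ over $[kT,(k+1)T]$.

**Lemma 2.7.**

*(a) Under (A3), $\frac12\log\det(I_n+G(s,t))\ge\psi(s,t)-C$ for all $s\le t$.*

*(b) For all $\theta,T>0$ there is $C_{\theta,T}$ such that, for all integers $0\le j<l$,*
$$\tfrac12\log\det\big(I_n+\theta G(jT,lT)\big)\le\sum_{k=j}^{l-1}\psi_{[k]}+C_{\theta,T}.$$

**Proof.** (a) The transition matrix $\Psi$ of $A+BK$ satisfies
$$\Psi(t,s)=\Phi(t,s)+\int_s^t\Phi(t,\tau)B(\tau)K(\tau)\Psi(\tau,s)\,d\tau .$$
By Cauchy–Schwarz and (A3), for all vectors $p,q$,
$$|p^\top\Phi(t,s)q|\le C|q|\big(|p|^2+p^\top G(s,t)p\big)^{1/2}.$$
Hence $I_n+\Phi\Phi^\top\le(1+C^2)(I_n+G)$. Taking determinants gives (a).

(b) Set $X_j=I_n$ and $X_{k+1}=I_n+\Phi_{[k]}X_k\Phi_{[k]}^\top$. We have
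$$G(jT,(k+1)T)=G_{[k]}+\Phi_{[k]}G(jT,kT)\Phi_{[k]}^\top,\qquad G_{[k]}\le C_TI_n .$$
By induction $G(jT,lT)\le C_TX_l$, so $I_n+\theta G(jT,lT)\le(1+\theta C_T)X_l$. Since $X_k\ge I_n$,
$$\det X_{k+1}=\det X_k\,\det\big(X_k^{-1}+\Phi_{[k]}^\top\Phi_{[k]}\big)\le\det X_k\,\exp(2\psi_{[k]}).$$
Iterating gives (b). ∎

## 3 Fundamental Limitations of Control

We first evaluate the information rate for all plants of the form (3), and then specialize to LTI, LTV and bilinear plants.

### 3.1 General Control Trade-offs

**Theorem 3.1.** *Consider (3) with a stabilizing controller, and let $J_t=\mathbb E[|x_0|^2+\|x\|_t^2]$. Then*
$$I(e_0^t;x_0)\ge H_t-n\log\big(5+5\sqrt{J_t}\big).\tag{8}$$
*If $\tilde g$ has incremental gain $\gamma$ and $\delta_t^2=\mathbb E\|u-\tilde u\|_t^2$, then*
$$\sqrt{I(e_0^t;x_0)}\le\sqrt{H_t}+(\gamma+\delta_t)/\sqrt2 .\tag{9}$$
*For a linear plant, (9) improves to*
$$I(e_0^t;x_0)\le H_t+(\gamma+\delta_t)^2/2 .\tag{10}$$
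*In particular, $\bar I(e;x_0)\ge\mathcal H$, with equality for every tame controller.*

**Proof.** Fix $t$ and write $W=W_t$ and $\mathcal E=\mathcal E(x_0,W)$.

*Lower bound.* Given $e_0^t$, the map $a\mapsto\lfloor(nW)^{1/2}a\rfloor$ partitions $\mathbb R^n$ into cells. Let $Z$ be its value at $x_0$. The cell of $x_0$ lies in $\mathcal E$. Applying data processing on this partition to $D(P_{x_0|e}\|\mu)$ and averaging over $e$ gives
$$I(e_0^t;x_0)\ge\mathbb E[-\log\mu(\text{cell of }x_0)]-H(Z|e_0^t)\ge H_t-H(Z|e_0^t).$$

Let $\hat a$ minimize $|a|^2+\|\Phi a+\xi\|_t^2$. It is a function of $e_0^t$. This nonnegative quadratic has Hessian $2W$, so
$$|W^{1/2}(x_0-\hat a)|^2\le|x_0|^2+\|x\|_t^2 .$$
With $U$ as in Section 2.1, the vector $Z+U-(nW)^{1/2}\hat a$ therefore has second moment at most $n(1+\sqrt{J_t})^2$. By the maximum entropy bound,
$$H(Z|e_0^t)=h(Z+U|e_0^t)\le h\big(Z+U-(nW)^{1/2}\hat a\big)\le n\log\big(\sqrt{2\pi\mathrm e}\,(1+\sqrt{J_t})\big).$$
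This proves (8).

*Upper bound.* We may assume that $H_t$ and $\delta_t$ are finite. Let $u^a$ be the output of $\tilde g$ on the state path $\Phi a+\xi$, with the actual $e$ and $c$. Choosing versions measurable in $a$, put
$$L^a=\exp\Big(\int_0^t(u^a)^\top de-\tfrac12\|u^a\|_t^2\Big),\qquad\hat L=\int L^a\mu(da).$$
Then $\hat L$ depends only on $(c,e_0^t)$, and $\mathbb E_R\hat L\le1$. If $\bar L$ is the true density of $(c,e_0^t)$, Jensen's inequality gives $\mathbb E\log(\hat L/\bar L)\le0$. Hence
$$I(e_0^t;x_0)\le I(e_0^t,c;x_0)=\mathbb E\log(L/\bar L)\le\mathbb E\log(L/\hat L).\tag{11}$$

Let $M^a=\int_0^t(u^a-u)^\top dw$ and $V^a=\|u^a-u\|_t^2$, so that $L^a/L=\exp(M^a-V^a/2)$. For $a\in\mathcal E$ we have $\|\Phi(a-x_0)\|_t\le1$, and therefore
$$V^a\le V:=(\gamma+\|u-\tilde u\|_t)^2,\qquad\mathbb EV\le(\gamma+\delta_t)^2 .$$

The set $\mathcal E$ may depend on the whole noise path, so the average of $M^a$ over $\mathcal E$ need not have mean zero. To control it, fix $\theta>0$ and put
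$$\Xi=\int_{\mathcal E}\exp(-\theta M^a-\theta^2V^a/2)\,\mu(da).$$
Hölder's inequality gives
$$\mu(\mathcal E)^{1+\theta}\le\Big(\int_{\mathcal E}\mathrm e^{M^a}d\mu\Big)^\theta\int_{\mathcal E}\mathrm e^{-\theta M^a}d\mu\le\big(\mathrm e^{V/2}\hat L/L\big)^\theta\,\mathrm e^{\theta^2V/2}\,\Xi .$$
Taking logarithms and expectations and using (11),
$$I(e_0^t;x_0)\le H_t+\frac{1+\theta}2(\gamma+\delta_t)^2+\frac1\theta\,\mathbb E\log\frac{\Xi}{\mu(\mathcal E)} .\tag{12}$$

The integrand of $\Xi$ is an exponential supermartingale. Enlarging $\mathcal E$ to $\mathbb R^n$ gives $\mathbb E\,\Xi\le1$, so the last term of (12) is at most $H_t/\theta$. Optimizing over $\theta$ proves (9).

For a linear plant, $\mathcal E$ depends only on $x_0$, so $\mathbb E[\Xi|x_0]\le\mu(\mathcal E)$. The last term of (12) is then nonpositive, and letting $\theta\to0$ proves (10).

Finally, $J_t=O(t)$ by (A2), and for a tame controller $\limsup_t\delta_t^2/t$ can be made arbitrarily small. This gives the statement about rates. ∎

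For a linear plant and a controller of finite incremental gain, the theorem gives $I(e_0^t;x_0)=H_t+O(\log t)$. The information is thus fixed by the plant and the initial law, whatever nonlinearity or memory the controller has.

**Remark 3.2.** Equality needs some condition on the controller. Take $dx=-x\,dt+de$ with $x_0$ uniform on $[0,1]$, and let $u_t=\pm1$ according to the $\lceil t\rceil$-th binary digit of $x_0$. The loop is stable and $\mathcal H=0$. However, every unit interval carries a new independent bit through the channel, so $\bar I(e;x_0)>0$.

### 3.2 Control Trade-offs in LTI Systems

**Proposition 3.3.** *Let the plant be LTI, and let $\lambda_1\ge\dots\ge\lambda_n$ be the real parts of its poles.*

*(a) If $\mu$ has a density, then $\mathcal H=\sum_i\lambda_i^+$.*

*(b) If $\mu$ has dimension $d$, then $\mathcal H\le\Lambda(d)$. Equality holds when $n=1$. In any dimension, it holds for the image of $\mu$ under Lebesgue-almost every matrix $F$.*

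*(c) If $(A,B)$ is controllable, every stabilizing Borel feedback $u_t=g(x_t)$ with $\{|u_t|^2\}_{t\ge0}$ uniformly integrable is tame. Hence it has $\bar I(e;x_0)=\mathcal H$.*

**Proof.** Part (a) follows from Lemmas 2.5(b) and 2.6(a).

For (b), replacing $x_0$ by $Fx_0$ replaces $\imath(x_0,W_k)$ by $\imath(x_0,F^\top W_kF)$. Lemma 2.6 gives the almost sure bound and limit, and Lemma 2.5(c) supplies the domination needed to take expectations. When $n=1$, take $r=F^{-2}$.

For (c), fix $s\ge1$ and let $Q$ be the law of the loop with the control switched off on $[s-1,s]$. By (4) and the chain rule, on the horizon $[0,s]$,
$$D(P\|Q)=\tfrac12\int_{s-1}^s\mathbb E|u_\tau|^2d\tau\le C .$$
Under $Q$, the state $x_s$ is conditionally Gaussian with covariance $G(0,1)>0$, so $Q(x_s\in E)\le C\operatorname{vol}(E)$ for every Borel set $E$. Data processing gives
$$P(x_s\in E)\log\frac1{Q(x_s\in E)}\le C+\log2 .$$
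Thus $\sup_{s\ge1}P(x_s\in E)\to0$ as $\operatorname{vol}(E)\to0$.

Fix $\eta,r,r'>0$. By Lusin's theorem and smoothing, there is a Lipschitz $\tilde g$ with $|\tilde g|\le r$ such that $|g-\tilde g|\le\eta$ on $\{|x|\le r',|g|\le r\}\setminus E$, where $E$ has arbitrarily small volume. Then
$$|g-\tilde g|^2\le\eta^2+4|g|^2\mathbf 1_{\{|g|>r\}}+4r^2\big(\mathbf 1_{\{|x|>r'\}}+\mathbf 1_E\big).$$
Choose $r$ by uniform integrability, then $r'$ by (A2), and then $E$. This makes $\sup_{s\ge1}\mathbb E|u_s-\tilde u_s|^2$ arbitrarily small. ∎

Parts (a) and (c) turn the lower bound on $\bar I(e;x_0)$ in Lemma 3.7 of Wan et al. (2022) into an equality for a class that includes stabilizing relays and bounded quantizers. Part (b) shows that their Proposition 3.6 needs a hypothesis on the initial law. For example, a scalar pole $\lambda>0$ with the middle-thirds Cantor law gives $\bar I(e;x_0)=\lambda\log2/\log3$.

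### 3.3 Control Trade-offs in LTV Systems

The next theorem bounds the two costs in (1) separately and shows that one controller can bring both to their bounds.

**Theorem 3.4.** *Let the plant be linear and satisfy (A3), and let $\mu$ be any law with a finite second moment.*

*(a) Every stabilizing controller satisfies*
$$\bar I(e;x_0,c)\ge\bar I(e;x_0)\ge\mathcal H,\qquad\bar D(\mu_e\|\mu_w)\ge\mathcal B-\mathcal H,\qquad\mathcal C_f\ge\mathcal B .$$

*(b) For every $\eta>0$ there is a stabilizing linear state feedback, with a bounded gain that does not depend on $\mu$, such that*
$$\bar I(e;x_0,c)=\bar I(e;x_0)=\mathcal H,\qquad\mathcal C_f\le\mathcal B+\eta .$$
*If $H_t/t$ converges, this feedback also satisfies $\bar D(\mu_e\|\mu_w)\le\mathcal B-\mathcal H+\eta$.*

*Consequently, the infimum of $\mathcal C_f$ over stabilizing controllers is $\mathcal B$, and $\mathcal H\le\mathcal B=\lim_{T\to\infty}\mathcal B_T$.*

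**Proof.** (a) The information bounds follow from Theorem 3.1.

For the other two bounds, fix $t$ and $T$. Let $l=\lfloor t/T\rfloor$ and $Z=\lfloor(nW_t)^{1/2}x_0\rfloor$. Choose a point $a_z$ in each cell and put $x'_s=\Phi_sa_Z+\xi_s$, which is a function of $(Z,e)$. Differentiating $|\Phi_sp|^2$ gives
$$|\Phi_sp|^2\le(1+2\|A\|_\infty)\,p^\top W_tp,\qquad s\le t .\tag{13}$$
Hence $|x'_s-x_s|\le C$, and by (A2), $\mathbb E|x'_s|^2\le C$ for $s\le t$.

Let $Q=P_Z\times\mu_w$. Under $Q$, given $Z$ and $e_0^{kT}$, the vector $x'_{(k+1)T}$ is Gaussian with covariance $G_{[k]}$. A Gaussian vector $X$ with covariance $G$ and any mean satisfies $\mathbb E\exp(-|X|^2/2)\le\det(I_n+G)^{-1/2}$. Successive conditioning gives
$$\mathbb E_Q\exp\Big(-\frac12\sum_{k=1}^l|x'_{kT}|^2\Big)\le\prod_{k=0}^{l-1}\det(I_n+G_{[k]})^{-1/2}.$$
By (2) and Lemma 2.7(a),
$$I(e_0^t;Z)+D(\mu_e\|\mu_w)=D(P_{Z,e}\|Q)\ge S_t(T)-Ct/T,\tag{14}$$
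where $C$ depends on the plant and on $\sup_s\mathbb E|x_s|^2$, but not on $T$.

We now bound $I(e_0^t;Z)$ in two ways. By Lemma 2.5(a), it is at most $H(Z)\le H_t+C$. It is also at most $I(e_0^t;x_0,c)$, to which (4) applies. Dividing (14) by $t$ therefore gives
$$\mathcal B_T\le\mathcal H+\bar D(\mu_e\|\mu_w)+C/T,\qquad\mathcal B_T\le\mathcal C_f+C/T .\tag{15}$$
Since $\mathcal B\le\mathcal B_T$, letting $T\to\infty$ proves (a).

(b) Fix $T$ with $\mathcal B_T<\mathcal B+\eta/2$. Let $\theta>0$ and an integer $l$ be chosen below, and put $s_i=ilT$. On $[s_i,s_{i+1})$ use $u_t=-B(t)^\top\Pi(t)x_t$, where
$$\Pi(t)=\Phi(s_{i+1},t)^\top\big(\theta^{-1}I_n+G(t,s_{i+1})\big)^{-1}\Phi(s_{i+1},t).$$
This gain is bounded. Differentiation shows that
$$-\dot\Pi=A^\top\Pi+\Pi A-\Pi BB^\top\Pi,\qquad\operatorname{tr}(B^\top\Pi B)=-\frac d{dt}\log\det\big(I_n+\theta G(t,s_{i+1})\big),$$
and $\Pi(t)\to\theta I_n$ as $t\uparrow s_{i+1}$. Itô's formula for $x^\top\Pi x$ then gives
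$$\mathbb E\int_{s_i}^{s_{i+1}}|u_t|^2dt+\theta\,\mathbb E|x_{s_{i+1}}|^2=\mathbb E\,x_{s_i}^\top\Pi(s_i)x_{s_i}+\log\det\big(I_n+\theta G(s_i,s_{i+1})\big).\tag{16}$$

The form $p^\top\Pi(s_i)p$ is the minimum of $\int_{s_i}^{s_{i+1}}|u|^2dt+\theta|x_{s_{i+1}}|^2$ for the noise-free plant started at $p$. Testing the gain $K$ of (A3) yields
$$\Pi(s_i)\le C_1\big(1+\theta\,\mathrm e^{-\alpha lT}\big)I_n,$$
with $C_1,\alpha>0$ independent of $i,l,\theta$. Take $\theta=4C_1$. For all large $l$, we then have $\Pi(s_i)\le\frac\theta2I_n$.

Now (16) implies $\mathbb E|x_{s_{i+1}}|^2\le\frac12\mathbb E|x_{s_i}|^2+C$. Since the gain is bounded, the controller is stabilizing. Summing (16) over $i<j$ and applying Lemma 2.7(b),
$$\tfrac12\mathbb E\|u\|_{s_j}^2\le\tfrac\theta4\mathbb E|x_0|^2+S_{s_j}(T)+jC_{\theta,T}.$$
Thus $\mathcal C_f\le\mathcal B_T+C_{\theta,T}/(lT)$, which is at most $\mathcal B+\eta$ for large $l$.

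This controller is tame and does not use $c$, so both information rates equal $\mathcal H$. If $H_t/t$ converges, then so does $I(e_0^t;x_0)/t$, and (4) gives $\bar D(\mu_e\|\mu_w)=\mathcal C_f-\mathcal H$.

Finally, these controllers satisfy $\mathcal H\le\mathcal C_f\le\mathcal B+\eta$, and (15) gives $\limsup_T\mathcal B_T\le\mathcal B+\eta$. Letting $\eta\to0$ proves the last assertion. ∎

Wan et al. (2022) observe that capacity is fully used only if the divergence rate is zero. Theorem 3.4 shows that this is impossible when $\mathcal H<\mathcal B$, for any nonlinear controller and any random command. Under a dichotomy, and with an initial density, the gap closes.

**Corollary 3.5.** *In the setting of Theorem 3.4, let $\mu$ have a density. Then $\mathcal H=\limsup_t(2t)^{-1}\log\det W_t$. If $A$ also has an exponential dichotomy with antistable part $A_u$, then*
$$\mathcal H=\mathcal B=\limsup_t\frac1t\int_0^t\operatorname{tr}A_u(s)\,ds .$$

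**Proof.** The first claim is Lemma 2.5(b). Under a dichotomy, a bounded change of coordinates with bounded inverse splits $\Phi$ into a UES block and an antistable block $\Phi^u$ (Wan et al., 2022, Lemma 3.9). This changes $\psi$ and $\log\det W_t$ by $O(1)$, and the stable block contributes $O(1)$ to each.

Since $\|\Phi^u(s,t)\|\le C\mathrm e^{-\alpha(t-s)}$ for $s\le t$, we get $\psi(s,t)=\log\det\Phi^u(t,s)+O(1)$. The same estimate and (13) show that the antistable block of $W_t$ lies between two positive constant multiples of $(\Phi^u_t)^\top\Phi^u_t$. Liouville's formula and $\mathcal B=\lim_T\mathcal B_T$ finish the proof. ∎

With an initial density, the Riccati term in Proposition 3.11 of Wan et al. (2022) is therefore not needed. The trace bound in their Corollary 3.12 is an equality for all tame controllers. Without a dichotomy, $\mathcal B$ can be positive even when the free response decays exponentially, as Appendix A shows.

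### 3.4 Control Trade-offs in Bilinear Systems

Let $A,B,N_j$ be constant, and let $b_j$ be the columns of $B$. We impose a rank condition.

**(A4)** The matrices $\begin{bmatrix}N_j&b_j\\0&0\end{bmatrix}$ generate the Lie algebra of all $(n+1)\times(n+1)$ matrices with zero last row.

For example, (A4) holds if the $N_j$ generate the Lie algebra of all $n\times n$ matrices and some input has $N_j=0$, $b_j\ne0$. Under (A4), the noise itself puts the initial law in general position, so the exceptional matrices of Proposition 3.3(b) play no role.

**Theorem 3.6.** *Assume (A4). Let $u_t=g(x_t)$ be a globally Lipschitz stabilizing feedback whose closed loop is nonexplosive from every initial state. Then $\Phi$ is almost surely regular, with deterministic exponents $\lambda_i$ that do not depend on $\mu$. If $\mu$ has dimension $d$, then*
$$\lim_{t\to\infty}I(e_0^t;x_0)/t=\Lambda(d).$$
*In particular, the limit is $\sum_i\lambda_i^+$ when $\mu$ has a density.*

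**Proof.** *Step 1: densities.* If $e$ is a Brownian motion, then $(\Phi_t,\xi_t)$ is an invariant diffusion on the connected affine group. By (A4), Hörmander's theorem and the support theorem (Ikeda and Watanabe, 1989), it has a continuous density that is positive on a dense open set. The law at time $t$ is the convolution square of the law at $t/2$, so the density is positive almost everywhere.

In closed loop from a fixed state, $\|u\|_t$ is almost surely finite under both the actual law and Wiener measure. These two laws of $e_0^t$ are therefore equivalent (Liptser and Shiryaev, 2001, Theorem 7.7). Hence, given $x_0$, the law of $(\Phi_t,x_t)$ is equivalent to Lebesgue measure on $\{\det>0\}\times\mathbb R^n$.

*Step 2: exponents.* The closed loop is Feller, since it is nonexplosive with locally Lipschitz coefficients. By (A2) and the Krylov–Bogoliubov theorem, it has an invariant law $\pi$ with a finite second moment. Its transition laws are all equivalent to Lebesgue measure. Thus $\pi$ is unique, equivalent to Lebesgue measure, and ergodic for the time-one chain (Da Prato and Zabczyk, 1996, Chapters 3–4).

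Let $\kappa_k=\sup_{k\le s\le k+1}\log^+\|\Phi(s,k)^{\pm1}\|$. By Itô's formula, the logarithm of the Frobenius norm of $\Phi(s,k)^{\pm1}$ has drift bounded by $C(1+|u_s|)$ and a bounded diffusion coefficient. Doob's inequality gives
$$\sup_k\mathbb E\kappa_k^2<\infty\tag{17}$$
for both initial laws $\mu$ and $\pi$. By Borel–Cantelli, $\kappa_k=o(k)$ almost surely.

Oseledets' theorem (Arnold, 1998, Chapter 3) now shows that $\Phi$ is almost surely regular, with deterministic exponents, when the loop starts from $\pi$. For any $\mu$, the law of $x_1$ is absolutely continuous with respect to $\pi$. By the Markov property, the same conclusion holds for $\mu$.

*Step 3: general position.* Put $\tilde W_k=I_n+\int_1^k\Phi(s,1)^\top\Phi(s,1)\,ds$. Let $Q_x$ be the law of the sequence $(\tilde W_k)$ given $x_1=x$, and let $Q=\int Q_x\,\pi(dx)$.

By Step 1, the law of $(x_0,\Phi_1,x_1)$ is absolutely continuous with respect to $\mu\times\mathrm{Leb}\times\pi$. By the Markov property, the law of $(x_0,\Phi_1,(\tilde W_k))$ is then absolutely continuous with respect to $\mu\times\mathrm{Leb}\times Q$. By Step 2, Lemma 2.6 applies to $Q$-almost every sequence. Fubini's theorem gives, almost surely,
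$$\imath(x_0,r\Phi_1^\top\tilde W_k\Phi_1)/k\to\Lambda(d)\quad\text{for all }r>0 .$$

Since $W_k=W_1+\Phi_1^\top(\tilde W_k-I_n)\Phi_1$, there is a random $r\ge1$ such that, for all $k$,
$$r^{-1}\Phi_1^\top\tilde W_k\Phi_1\le W_k\le r\,\Phi_1^\top\tilde W_k\Phi_1 .$$
As $\imath(a,W)$ is monotone in $W$, we obtain $\imath(x_0,W_k)/k\to\Lambda(d)$ almost surely.

*Step 4: expectations.* We have $\log\|W_k\|\le\log(1+k)+2\sum_{j<k}\kappa_j$. By (17) and Lemma 2.5(c), the variables $\imath(x_0,W_k)/k$ are bounded in $\mathcal L^2$. Hence $H_k/k\to\Lambda(d)$, and monotonicity extends this to real $t$. Theorem 3.1 with $\tilde g=g$ completes the proof. A law with a density has dimension $n$, by Lebesgue's differentiation theorem. ∎

These exponents belong to the open-loop linearization along the closed-loop signal $e$, so they may depend on $g$. As an example, take $dx=\alpha x\,dt+\nu x\,de^{(1)}+de^{(2)}$ with $\nu\ne0$, and $u=(0,-kx)$ with $k>\alpha+\nu^2/2$. Then $\bar I(e;x_0)=d\,(\alpha-\nu^2/2)^+$.

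## 4 Fundamental Limitations of Filtering

By (6), the total information rate of (5) is half the time-averaged causal minimum mean-square error (MMSE) of the noise-free output. We evaluate it at $\varepsilon=0$ and in the limit $\varepsilon\downarrow0$.

### 4.1 Filtering Limits without Process Noise

**Proposition 4.1.** *If $\varepsilon=0$ and (5) is trackable, then for $t\ge1$,*
$$H_t-\tfrac n2\log t-C\le I(y_0^t;x_0)\le H_t+\gamma^2/2 .$$
*Hence $\bar I(y;x_0)=\mathcal H$.*

**Proof.** The measurement channel is the channel (3) with $B=0$, $N_j=0$ and $g=z$. The proof of (10) did not use (A2), so it gives the upper bound. For the lower bound, repeat the proof of (8) with $-\check x$ in place of $\xi$. This replaces $J_t$ by $\mathbb E[|x_0|^2+\|x-\check x\|_t^2]=O(t)$. ∎

### 4.2 Filtering Limits under Vanishing Process Noise

**Theorem 4.2.** *Assume (A3), and let (5) be trackable at every level $\varepsilon\in(0,1]$. For every $T>0$ there is $C_T$ such that*
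$$\mathcal B\le\bar I(y;x_0,w)\le\mathcal B_T+C_T\sqrt\varepsilon,\qquad0<\varepsilon\le1 .$$
*Hence $\lim_{\varepsilon\downarrow0}\bar I(y;x_0,w)=\mathcal B$ for every initial law with a finite second moment.*

**Proof.** Information is monotone in $t$, so it suffices to take $t=lT$. The vectors $\zeta_k=x_{(k+1)T}-\Phi_{[k]}x_{kT}$ are independent of each other and of $x_0$, with laws $\mathcal N(0,\varepsilon G_{[k]})$.

*Lower bound.* Choose $\beta>0$ with $\sup_s\mathbb E|x_s-\check x_s|^2\le\beta$. The vector $\check\zeta_k=\check x_{(k+1)T}-\Phi_{[k]}x_{kT}$ is a function of $(y_0^t,x_0,\zeta_0,\dots,\zeta_{k-1})$, and $\mathbb E|\zeta_k-\check\zeta_k|^2\le\beta$. By the chain rule, independence and data processing,
$$I(y_0^t;x_0,w)\ge\sum_{k<l}I(\zeta_k;\check\zeta_k).$$
In an eigenbasis of $G_{[k]}$, the coordinates of $\zeta_k$ are independent. The scalar Gaussian rate–distortion bound then gives
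$$I(\zeta_k;\check\zeta_k)\ge\sum_i\tfrac12\log^+\frac{\varepsilon\sigma_i(G_{[k]})}\beta\ge\tfrac12\log\det(I_n+G_{[k]})-\tfrac n2\log(1+\beta/\varepsilon).$$
By Lemma 2.7(a), $\bar I(y;x_0,w)\ge\mathcal B_T-C_\varepsilon/T$, with $C_\varepsilon$ independent of $T$. Let $T\to\infty$.

*Upper bound.* Introduce auxiliary samples $Y_k=x_{kT}+\delta\nu_k$, $0\le k\le l$, where the $\nu_k$ are independent standard Gaussian vectors, independent of everything else. Then
$$I(y_0^t;x_0,w)\le I(Y;x_0,w)+I(y_0^t;x_0,w\,|\,Y).$$

The vector $Y_{k+1}-\Phi_{[k]}Y_k$ is Gaussian with covariance $\delta^2(I_n+\Phi_{[k]}\Phi_{[k]}^\top)+\varepsilon G_{[k]}$. Its entropy bounds $h(Y_{k+1}|Y_0,\dots,Y_k)$ from above, so
$$I(Y;x_0,w)=h(Y)-(l+1)h(\delta\nu_0)\le C_\delta+\sum_{k<l}\Big(\psi_{[k]}+\frac{\varepsilon\operatorname{tr}G_{[k]}}{2\delta^2}\Big).$$

Given $Y$, the noise $v$ is still a Brownian motion independent of the state, so (6) applies conditionally. On $[kT,(k+1)T)$, the estimate $z(s,\Phi(s,kT)Y_k)$ of $z_s$ has mean-square error at most $C_T(\delta^2+\varepsilon)$. Hence $I(y_0^t;x_0,w|Y)\le C_T(\delta^2+\varepsilon)t$. Taking $\delta^2=\sqrt\varepsilon$ and dividing by $t$ gives the upper bound.

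Letting $\varepsilon\downarrow0$ and then taking the infimum over $T$ gives the limit. ∎

**Remark 4.3.** Section 4.1 of Wan et al. (2022) identifies the vanishing-noise limit with the rate of the noise-free plant. Under the hypotheses of Proposition 4.1 and Theorem 4.2, this identification holds if and only if $\mathcal H=\mathcal B$. It holds in the dichotomy case of Corollary 3.5, and it fails for the plant in Appendix A.

## 5 Conclusion

For bounded, uniformly stabilizable LTV plants, the sum of unstable poles has two distinct generalizations. The rate $\mathcal H$ is the information that a tame stabilizing loop conveys about the initial state. The rate $\mathcal B$ is the infimal capacity for stabilization and, for trackable systems, the limiting information rate under small process noise. Their difference is a divergence cost that no controller avoids. For bilinear plants we have evaluated the information rate but not the minimum capacity. Plants that are not affine in the state are outside the scope of this paper.

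## Appendix A: The Two Rates in a Scalar System

Let $n=m=1$ and $B=1$. For $j=1,2,\dots$ in turn, let $A(t)=-3$ for $j$ time units and then $A(t)=1$ for $j$ time units. The gain $K=-2$ verifies (A3).

Since $\int_0^tA(s)\,ds=-t+O(\sqrt t)$, the free response is regular with exponent $-1$. Thus $W_t$ is bounded, and $\mathcal H=0$ for every $\mu$ by Lemma 2.5(c).

For fixed $T$, only $O(\sqrt t)$ windows in $[0,t]$ contain a switch, and each value of $A$ occupies half the time asymptotically. Therefore
$$\mathcal B_T=\frac{\log(1+\mathrm e^{2T})+\log(1+\mathrm e^{-6T})}{4T},\qquad\mathcal B=\frac12 .$$

Every stabilizing controller thus needs capacity at least $1/2$ and has divergence rate at least $1/2$, although the only Lyapunov exponent is negative. With the sensor $z=x$, the time-averaged causal MMSE is $0$ at $\varepsilon=0$ and at least $1$ for every $\varepsilon\in(0,1]$. This holds even when $x_0$ is Gaussian.

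## Appendix B: Proof of Lemma 2.5

(a) Let $p_z=\mathbb P(Z=z)$. The cell of $x_0$ lies in $\mathcal E(x_0,W)$, which gives the first inequality. Write $z'\sim z$ if all coordinates of $z'-z$ are at most $\sqrt n+1$ in modulus. The cells with $z'\sim Z$ cover $\mathcal E(x_0,W)$. By Jensen's inequality,
$$H(Z)-\mathbb E\,\imath(x_0,W)=\mathbb E\log\frac{\mu(\mathcal E(x_0,W))}{p_Z}\le\log\sum_z\sum_{z'\sim z}p_{z'}\le n\log(2\sqrt n+3).$$

(b) Take $W=W_t$. The vector $(nW)^{-1/2}(Z+U)$ is within distance $1$ of $x_0$, so its differential entropy is at most $C$. Hence
$$H_t\le H(Z)=h(Z+U)\le\tfrac12\log\det W_t+C .$$

Conversely, let $f$ be the density of $\mu$, and let $\omega=C(\det W)^{-1/2}$ be the volume of $\mathcal E(a,W)$. By Fubini's theorem, $\int\mu(\mathcal E(a,W))\,da=\omega$. Thus, for $r>0$,
$$\mathbb E\big[\mu(\mathcal E(x_0,W))\mathbf 1_{\{f(x_0)\le r\}}\big]\le r\omega .$$
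By Markov's inequality, $\imath(x_0,W)\ge-\log(r^2\omega)$ outside an event of probability at most $\mathbb P(f(x_0)>r)+1/r$. This bound does not depend on $t$ and tends to zero as $r\to\infty$. Since $\imath\ge0$ and $\log\det W_t=O(t)$, we obtain $H_t\ge\frac12\log\det W_t-o(t)$.

(c) Define
$$\chi(a)=\sup_{j\ge0}\big[-\log\mu(\mathrm{ball}(a,2^{-j}))-(n+1)j\log2\big]\ge0 .$$
The set $\mathcal E(a,W)$ contains the ball of radius $\|W\|^{-1/2}$ about $a$, which gives the stated inequality.

For $r\ge1$, cover $\mathrm{ball}(0,r)$ by $Cr^n2^{jn}$ sets of diameter at most $2^{-j}$. The points $a$ of this ball with $\mu(\mathrm{ball}(a,2^{-j}))<2^{-(n+1)j}\mathrm e^{-s}$ then have total mass at most $Cr^n2^{-j}\mathrm e^{-s}$. Summing over $j$,
$$\mathbb P(\chi(x_0)>s)\le r^{-2}\mathbb E|x_0|^2+Cr^n\mathrm e^{-s}.$$
The choice $r=\mathrm e^{s/(2n)}$ shows that $\chi(x_0)$ has an exponential tail. ∎

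## Appendix C: Proof of Lemma 2.6

(a) We have $W_t\ge I_n$, and integrating over $[t-1,t]$ gives $W_t\ge\mathrm e^{-o(t)}\Phi_t^\top\Phi_t$. On $V_i$ we have $p^\top W_tp\le\exp(2\lambda_i^+t+o(t))|p|^2$. The Courant–Fischer theorem gives the claim.

(b) *Upper bound.* Let $q=\min\{\lfloor d\rfloor,n-1\}$, fix $\eta>0$, and put $\ell=\lambda_{q+1}^++\eta$. Let $\Omega_j$ be the set of $a$ such that $\mu(\mathrm{ball}(a,\rho))\ge\rho^{d+\eta}$ for all $\rho\le1/j$. The union of these sets has full measure.

Take $\rho=\mathrm e^{-\ell k}$ with $k$ large. A maximal $2\rho$-separated subset shows that $\Omega_j$ is covered by at most $\rho^{-d-\eta}$ balls of radius $2\rho$. An ellipsoid with semi-axes $s_i$ meets at most $C\prod_i(1+s_i)$ unit lattice cubes. Hence $\Omega_j$ meets at most
$$\mathcal N_k=\exp\Big(k\Big[(d+\eta)\ell+\sum_i(\lambda_i^+-\ell)^+\Big]+o(k)\Big)$$
cells of the partition $a\mapsto\lfloor(n\tilde W_k)^{1/2}a\rfloor$.

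Among these cells, those of mass below $\mathrm e^{-\eta k}/\mathcal N_k$ have total mass at most $\mathrm e^{-\eta k}$. The cell of $a$ lies in $\mathcal E(a,\tilde W_k)$. By Borel–Cantelli, almost every $a\in\Omega_j$ satisfies $\imath(a,\tilde W_k)\le\log\mathcal N_k+\eta k$ for all large $k$. Letting $j\to\infty$ and $\eta\to0$ gives
$$\limsup_k\imath(a,\tilde W_k)/k\le d\lambda_{q+1}^++\sum_{i\le q}(\lambda_i^+-\lambda_{q+1}^+)=\Lambda(d).$$
The same bound holds for $rF^\top\tilde W_kF$ with $F$ invertible, since these matrices have the same exponents.

*Lower bound.* The case $d=0$ is trivial, so let $0<s<d$. Then $\int|b-a|^{-s}\mu(db)<\infty$ for almost every $a$. Put $\theta_i=\min\{1,(s-i+1)^+\}$, so that $\sum_i\theta_i=s$, and let $\tau_i=\sigma_i(r\tilde W_k)^{1/2}$.

Give $F$ independent standard Gaussian entries; this law is equivalent to Lebesgue measure. For $p\ne0$, we have $Fp\sim\mathcal N(0,|p|^2I_n)$, and therefore
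$$\mathbb P\big(r\,p^\top F^\top\tilde W_kFp\le1\big)\le\prod_i\min\Big\{1,\frac1{\tau_i|p|}\Big\}\le|p|^{-s}\prod_i\tau_i^{-\theta_i}.$$
Set $p=b-a$ and integrate over $b$. For almost every $a$,
$$\mathbb E_F\,\mu\big(\mathcal E(a,rF^\top\tilde W_kF)\big)\le\exp(-k\Lambda(s)+o(k)).$$
Markov's inequality and Borel–Cantelli give $\liminf_k\imath(a,rF^\top\tilde W_kF)/k\ge\Lambda(s)$ for almost every $F$. Let $s\uparrow d$ along a sequence.

Both bounds hold simultaneously for rational $r$, and hence for all $r>0$ by monotonicity. ∎
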